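# Distributed Sequential Hypothesis Testing with Byzantine Sensors and Short Secrets

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the first-order optimal delay of sequential hypothesis testing at a sensor of a known synchronous directed network, when Byzantine sensors can forge messages but cannot read the links between honest sensors. Observations are independent and have finite divergences. Links may fail independently, with failures visible at both ends. Among protocols that have error probability $\alpha\to0$ and send $o(\log(1/\alpha))$ bits, the optimal delay is asymptotic to $\log(1/\alpha)/r_1$, where $r_1$ is a minimum over cuts of a sum of Kullback–Leibler divergences and link outage exponents. When $r_1>0$, this delay is attained within any factor $1+\varepsilon$ using a bounded expected number of bits, and the error guarantee holds even if every secret is exposed. For reliable links, the optimal rate $r_2$ under unrestricted communication is also determined. When $r_2>r_1$, attaining it takes order $\log(1/\alpha)$ bits. For identical sensors and reliable links, a connectivity condition characterizes when $r_1$ equals the fusion-center rate. Short secrets can reduce the delay by a factor linear in the number of sensors, and long secrets can do so again.**

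***Index Terms*—Sequential analysis, Byzantine attack, Directed networks, Message authentication, Link failure, Asymptotic optimality.**

## I. Introduction

**Background and Motivation:**

Li, Mo and Hao [1] studied sequential testing with $m$ identical sensors, $c$ of them compromised. With a fusion center, the optimal delay at error level $\alpha$ is asymptotic to $\log(1/\alpha)/((m-2c)D)$, where $D$ is the divergence of one observation. They made three further points.

- A weak attacker, who faces an encrypted network, is as harmful at a fusion center as a strong attacker, who sees every observation.
- The same delay is achievable on a directed network by flooding votes, with a number of messages that does not depend on $\alpha$.
- If compromised sensors also forge messages, digital signatures preserve this delay on $(c+1)$-connected networks.

The last two points are in tension. A signature of fixed length can be guessed with a probability that does not vanish with $\alpha$. Accepting votes on the strength of signatures therefore requires signatures that grow like $\log(1/\alpha)$. This raises the question of what secrecy is worth in distributed detection when its cost is counted, and whether secrets of bounded length are worth anything.

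Without secrets, reliable relaying needs $2c+1$ disjoint paths [2], and cut conditions also govern Byzantine-resilient learning [3]. The closest statistical result is due to Mallick and Chebolu [4]. They find the exact fixed-sample error exponent on undirected graphs, assuming ideal signatures and unlimited message sizes.

The cryptographic literature asks when a single message can be delivered. It treats networks with shared keys [5], directed networks with private links [6]–[8], and protocols that may abort but never err [9]. The sets $Y_1$ and $Y_2$ below are close relatives of the conditions in [9] and in [5], [7], [8], respectively. Chains of one-time pads and authentication tags [10] are standard there, and the simulation of one network inside another goes back to [11]. None of these devices is claimed as new. What this paper adds is the optimal statistical delay, with its dependence on communication and on link reliability.

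**Contribution:**

The main idea is to authenticate objections rather than votes. A sensor whose data do not support a hypothesis reveals a password, and the decider accepts the hypothesis when no valid password arrives. Guessing a password can then postpone a decision but cannot cause an error. The error probability must be $\alpha$, whereas the probability of postponement only has to be small. Short passwords therefore suffice. In the model of Section II, the results are as follows.

(1) The optimal first-order delay with $o(\log(1/\alpha))$ bits is determined for every directed network, placement of pairwise keys and family of possible fault sets (Theorems 1 and 2). One protocol is optimal for all hypotheses and fault sets simultaneously.

(2) The same delay is optimal, with any amount of communication, if the error guarantee must survive exposure of all secrets.

(3) For identical sensors, reliable links and $m\ge2c+2$, the fusion-center delay is attainable with $o(\log(1/\alpha))$ bits exactly when each sensor has $c+1$ disjoint paths to the decider for delivery and $2c+1$ for checking. The checking paths may run against the links or through shared keys. Polynomially many bits, independent of $\alpha$, then achieve it within a factor $1+\varepsilon$ (Theorem 3).

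(4) For reliable links, the optimal delay without any communication constraint is determined (Theorem 4).

(5) With a fixed sample size $n$ and $o(n)$ bits, secrets cannot lift the error exponent above the full-information cut bound (Corollary 1).

**Organization:**

Section II formulates the problem and Section III gives the fundamental limits. Section IV presents the objection protocol. Section V treats unrestricted communication, Section VI gives examples, and Section VII concludes. Proofs are in the appendices.

**Notations:**

Write $L=\log(1/\alpha)$. Limits are taken as $\alpha\to0$ with the network and the observation laws fixed. By convention $1/0=\infty$. The field with $q$ elements, $q$ prime, is $\mathbb F_q$. The subgraph of $K$ induced by a set $S$ is $K[S]$.

## II. Problem Formulation

### A. Sensors and Network

The network is a directed graph $G=(V,E)$ with $m$ sensors. A sensor $v$ must identify a hypothesis $\theta$ from a finite set $\Theta$ with $|\Theta|\ge2$. If every sensor is to decide, each runs its own independent copy of the protocol. The network and all probability laws are known.

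**Assumption 1 (Observations)** At each step, sensor $i$ draws an observation from $\nu_{i,\theta}$, independently across sensors and steps. All divergences $D_i(\theta,\theta')=D(\nu_{i,\theta}\|\nu_{i,\theta'})$ are finite, and some may be zero.

For $Y\subseteq V$, put $D_Y=\sum_{i\in Y}D_i$.

**Assumption 2 (Links)** At each step, link $e$ is up with probability $p_e>0$, independently of everything else. Both endpoints see its state at the start of the step. A binary string can be sent only on a link that is up. It arrives by the end of the step, and the receiver knows the sender.

The outage exponent of a link is $\lambda_e=-\log(1-p_e)\in(0,\infty]$, and $\lambda(F)=\sum_{e\in F}\lambda_e$. Links are *reliable* if every $p_e=1$.

Sensors have private coins. Some pairs of sensors, possibly none, also hold a pre-shared key, which is an independent infinite string of uniform bits. The *secrecy graph* $K$ is the undirected graph joining two sensors if they share a key or have a link in at least one direction.

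In a protocol, a sensor's messages at a step depend on its coins and keys, its observations and link states so far, and the messages it received at earlier steps. Sensor $v$ stops at a time $T\le\infty$ and outputs a decision $f_T$.

### B. Attack Model

Let $\mathcal F$ be a nonempty family of subsets of $V\setminus\{v\}$.

**Assumption 3 (Attack)** The attacker fixes a fault set in $\mathcal F$ in advance and controls every message its members send, separately on each link. It knows $\theta$ and the protocol, and its computing power is unlimited. A *weak* attacker sees only what the faulty sensors see. A *strong* attacker sees all keys and coins, and all observations, link states and messages so far.

Probabilities under attack $g$ on fault set $A$ are written $\mathbb P_\theta^{g,A}$.

### C. Performance Evaluation

**Definition 1** A protocol is *admissible* if
$$\mathbb P_\theta^{g,A}(T<\infty,\ f_T\ne\theta)\le\alpha$$
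for every $\theta$, every $A\in\mathcal F$ and every weak $g$. It is *safe* if this holds for every strong $g$.

A family of protocols indexed by $\alpha$ is *frugal* if, for each fixed $t$, the honest sensors send $o(L)$ bits in expectation during the first $tL$ steps, uniformly over weak attacks.

The delay is
$$\mathcal D(\theta,A)=\sup_{g\text{ weak}}\mathbb E_\theta^{g,A}[T].$$
The same supremum over strong attacks is denoted by $\mathcal D^s(\theta,A)$.

## III. Fundamental Limits

### A. Three Rates

Suppose the truth is $(\theta,A)$. Before stopping, $v$ must rule out every competing explanation $(\theta',B)$. All minima below range over $\theta'\ne\theta$ and $B\in\mathcal F$.

*No secrets.* Let $Y_0(A,B)$ be the set of sensors with a directed path to $v$ that avoids $A\cup B$, including $v$ itself. Define
$$r_0(\theta,A)=\min D_{Y_0(A,B)}(\theta,\theta').$$

*Short secrets.* For $v\in U\subseteq V\setminus B$, let
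$$\partial_BU=\{(x,y)\in E:\ y\in U,\ x\notin U\cup B\},$$
and let $Y_A(U)$ be the component of $v$ in $K[U\setminus A]$. Call $U$ *feasible* if no link of $\partial_BU$ ends in $Y_A(U)$. Define
$$r_1(\theta,A)=\min_{\theta',\,B,\ U\text{ feasible}}\Big\{D_{Y_A(U)}(\theta,\theta')+\lambda(\partial_BU)\Big\}.\tag{1}$$

Here $U$ is the part of the network that $v$ appears to hear from. The attacker can fabricate the data of all of $U$ except $Y_A(U)$. To explain the silence of the other sensors it must claim an outage, and that claim is itself statistical evidence against $B$.

Let $R_B$ be the set of sensors with a directed path to $v$ that avoids $B$. It has empty boundary and is therefore feasible. With reliable links, any $U$ of finite cost contains $R_B$. In that case
$$r_1(\theta,A)=\min D_{Y_1(A,B)}(\theta,\theta'),\qquad Y_1(A,B)=Y_A(R_B).\tag{2}$$

*Long secrets.* Start from $Y=\{v\}$. Repeatedly add any sensor outside $A\cup B$ that

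- is adjacent to $Y$ in $K$, and
- has a directed path to $Y$ that avoids $A$, or one that avoids $B$.

The rule is monotone, so the final set $Y_2(A,B)$ does not depend on the order of additions. Define
$$r_2(\theta,A)=\min D_{Y_2(A,B)}(\theta,\theta').$$

For feasible $U$, every link into $Y_A(U)$ starts in $Y_A(U)\cup A\cup B$. Hence $Y_0\subseteq Y_A(U)$. Also $Y_1\subseteq Y_2$, and so $r_0\le r_1\le r_2$.

### B. Lower Bounds

**Theorem 1** Under Assumptions 1–3, every admissible family satisfies the following for all $\theta$ and $A\in\mathcal F$.

(i) $\liminf\mathcal D(\theta,A)/L\ge1/r_2(\theta,A)$.

(ii) If the family is frugal, or if it is safe, then $\liminf\mathcal D(\theta,A)/L\ge1/r_1(\theta,A)$.

(iii) If the family is safe, then $\liminf\mathcal D^s(\theta,A)/L\ge1/r_0(\theta,A)$.

The proof is in Appendix A. Part (iii) is the familiar cut bound and is included for comparison.

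The two fault sets play different roles in (1). The attacker on $B$ wants to cause an error, and it can afford to guess $o(L)$ bits. The attacker on $A$ wants to cause delay, and it must succeed with substantial probability. For the error exponent of a fixed-sample test, both attackers can afford to guess.

**Corollary 1** Consider tests that stop at time $n$ and in which each honest sensor sends $o(n)$ bits, whatever it receives. Let $e_n$ be the largest error probability against weak attackers. For all $\theta\ne\theta'$ and $A,B\in\mathcal F$, the quantity $\limsup_{n\to\infty}-n^{-1}\log e_n$ is at most the Chernoff information between $\theta$ and $\theta'$ of the sensors in $Y_0(A,B)$.

## IV. Testing by Objection

### A. The Protocol

Fix $\delta\in(0,1)$ and a prime $q$, and put
$$J=\lceil m/\delta\rceil,\qquad h=L+\log\big(2|\Theta||\mathcal F|(J+2)^m\big).$$

A *candidate* is a pair $(\theta,A)$ with $r=r_1(\theta,A)>0$. One procedure runs for each candidate, in parallel. The decider outputs the first hypothesis that any procedure accepts.

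The procedure for $(\theta,A)$ consists of consecutive rounds $j=0,1,\dots$. Round $j$ has $J$ slots of $\sigma_j=2^j\sigma$ steps each, where
$$\sigma=\Big\lceil\frac{h}{(1-\delta)\,r\,(J-m)}\Big\rceil.$$

*Objections.* Sensor $i$ objects in a slot if either of the following holds.

(O1) For some $\theta'\ne\theta$, the log-likelihood ratio of $\theta$ to $\theta'$ for its observations in the slot is below $(1-\delta)\sigma_jD_i(\theta,\theta')$.

(O2) Some link incident to $i$ is down throughout the slot.

*Pads.* A *chain* is a simple path $v=w_0,w_1,\dots,w_\ell$ in $K[V\setminus A]$ with $\ell\ge1$. For each chain and slot, the edge $\{w_{i-1},w_i\}$ is assigned a fresh uniform pad $k_i\in\mathbb F_q$. If the pair has a pre-shared key, the pad is drawn from it. Otherwise the tail of a link between them draws the pad and sends it at the first step of the slot when that link is up.

*Words.* At the end of the slot, each interior sensor $w_i$ that holds both of its pads issues the word $k_i-k_{i+1}$. The last sensor $w_\ell$ issues $k_\ell$ if it holds that pad and objects. Otherwise it issues nothing. When all $\ell$ words are issued, their sum is $k_1$.

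*Delivery.* A *route* is a simple directed path in $G$ ending at $v$. Each word is sent along every route from its issuer, labelled by candidate, chain, slot, issuer and route. A sensor accepts at most one word per label in a round, and only from its predecessor on the route. It passes the word on in the first later slot in which the next link is up at some step. Words still in transit at the end of the round are discarded.

*Decision.* A chain gives a *valid objection* for a slot if $v$ holds $k_1$ and can choose one received word for each of $w_1,\dots,w_\ell$ so that the chosen words sum to $k_1$. At the end of a round, $v$ accepts $\theta$ unless it has objected itself or has found a valid objection in that round.

### B. Performance

**Theorem 2** Under Assumptions 1–3, for every $\varepsilon>0$ there are $\delta$, $q$ and $N$, independent of $\alpha$, for which the protocol has the following properties.

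(i) It is safe.

(ii) For every $\theta$ and $A\in\mathcal F$ with $r_1(\theta,A)>0$,
$$\limsup\mathcal D(\theta,A)/L\le(1+\varepsilon)/r_1(\theta,A).$$

(iii) Under any attack, the honest sensors send at most $N(1+\log(1+k/L))$ bits in the first $k$ steps.

The proof is in Appendix B. By (ii), (iii) and Jensen's inequality, the expected number of bits sent before the decision stays bounded as $\alpha\to0$, whenever $r_1>0$ and the attacker is weak.

Now let $\varepsilon$ decrease with $\alpha$ so slowly that $N\le\sqrt L$ and the limit in (ii) takes effect. Together with Theorem 1(ii), this gives the main result.

**Corollary 2** The optimal value of $\lim\mathcal D(\theta,A)/L$ is $1/r_1(\theta,A)$, both among frugal admissible families and among safe families. A single safe and frugal family attains it for all $\theta$ and $A$.

### C. When Decentralization Costs Nothing

In this subsection the links are reliable and the sensors are identical, with
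$$D_\theta=\min_{\theta'\ne\theta}D_i(\theta,\theta')>0.$$
The family $\mathcal F$ consists of all subsets of $V\setminus\{v\}$ of size at most $c$, and $m\ge2c+2$.

On the complete network the rate is $(m-c-|A|)D_\theta$. For $|A|=c$, this is the fusion-center rate of [1]. In the conditions below, a direct connection to $v$ counts as any number of disjoint paths.

(C1) Every sensor has $c+1$ internally disjoint directed paths to $v$ in $G$.

(C2) Every sensor has $2c+1$ internally disjoint paths to $v$ in $K$.

**Theorem 3** In this setting, $r_1(\theta,A)=(m-c-|A|)D_\theta$ for all $A\in\mathcal F$ if and only if (C1) and (C2) hold. When they hold, for each $\varepsilon\in(0,1)$ there is a safe protocol with
$$\limsup\frac{\mathcal D(\theta,A)}L\le\frac{1+\varepsilon}{(m-c-|A|)D_\theta}\quad\text{for all }\theta,A.$$
Over all time it sends $O\big(|\Theta|(c+1)m^3(m\log m+\log(1/\varepsilon))\big)$ bits.

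The proof is in Appendix C.

**Remark 1** If every sensor shares a key with $v$, then (C2) is automatic. The $(c+1)$-connectivity guarantee of [1] is thus recovered, up to the factor $1+\varepsilon$, with keys of fixed length and no unforgeability assumption. Unlike the protocol of [1], this one uses knowledge of the topology.

## V. Unrestricted Communication

With secrets of length proportional to $L$, the attacker on $B$ can no longer afford to guess. Evidence that passes through $B$ then becomes usable.

**Theorem 4** Under Assumptions 1–3 with reliable links, there is an admissible family with
$$\lim\mathcal D(\theta,A)/L=1/r_2(\theta,A)$$
for all $\theta$ and $A\in\mathcal F$. For each fixed $t$, it sends $O(L)$ bits during the first $tL$ steps.

The proof is in Appendix D. By Theorem 1(i), this delay is optimal. By Theorem 1(ii), if $r_2>r_1$ then no frugal family and no safe family attains it.

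**Remark 2** Suppose that every edge of $K$ is a two-way link. Then $Y_2=Y_0$, and the three rates coincide for all $p_e$. The equivalence of weak and strong attackers found in [1] thus extends to the rates on these networks. One-way links or additional keys can break it, as the next section shows.

## VI. Examples

In each example the sensors are identical, $|\Theta|=2$, and $D=D_i(\theta,\theta')>0$. The family $\mathcal F$ consists of the sets of at most $c$ sensors other than $v$.

**Example 1 (Short secrets)** Links are reliable, there are no pre-shared keys, and $c\ge1$. The in-neighbors of $v$ form two disjoint sets, $P$ of size $c+1$ and $W$ of size $c$. Every remaining sensor has links from all of $W$ and to all of $P$.

Conditions (C1) and (C2) hold, so $r_1=(m-2c)D$ when $|A|=c$. Now let $A\cup B$ consist of $P$ and all but one member $w$ of $W$. Then $Y_0=\{v,w\}$, so $r_0\le2D$. Encryption therefore reduces the worst-case delay by a factor of at least $(m-2c)/2$.

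**Example 2 (Link failures)** Let $c=1$. Sensors $a$ and $b$ have links to $v$, and each of the other $m-3$ sensors has links to $a$ and $b$. Every sensor shares a key with $v$, and every link has outage exponent $\lambda$. Take $A=\{a\}$.

If $b\notin B$, feasibility forces $U$ to contain every sensor outside $A\cup B$, so the cost is at least $(m-2)D$. If $B=\{b\}$, then $U$ must contain $v$ and $a$. Each outer sensor then costs $D$ if it lies in $U$ and $\lambda$ if it does not. Hence
$$r_0=D,\qquad r_1=D+(m-3)\min\{D,\lambda\}.$$
Link reliability affects the first-order delay here, in contrast to the setting of [1] in which messages are not forged.

**Example 3 (Long secrets)** Let $c=1$, with reliable links and no pre-shared keys. The sensors are $v,w,a,b,x_1,x_2$ and a set $Z$. The links are

- from $w,a,b$ to $v$;
- from $w$ to each $x_i$, and from each $x_i$ to $b$;
- from each member of $Z$ to $a,x_1,x_2$.

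Here $Y_1(\{a\},\{b\})=\{v,w\}$, so $r_1(\theta,\{a\})\le2D$.

Unless $A\cup B=\{a,b\}$, every member of $Z$ outside $A\cup B$ lies in $Y_0$. In the remaining case, $x_1$ is adjacent to $w$ in $K$ and has a path to $v$ that avoids $a$. So $x_1$ joins $Y_2$, and all of $Z$ follows. Hence $r_2\ge(m-7)D$ for every $A$.

## VII. Conclusion and Future Work

On known synchronous directed networks, secrets of bounded length can shorten sequential tests by a large factor, while the error guarantee does not depend on them. Formula (1) gives the optimal first-order delay for $o(L)$ bits, and $r_2$ gives it for reliable links with unrestricted communication.

Three questions are not settled here: the exact tradeoff for budgets of $\rho L$ bits with $\rho$ fixed, the unrestricted optimum with failing links, and unknown topologies. The constants in Theorems 2 and 4 can be very large as functions of $m$. Polynomial communication is proved only in Theorem 3, and no claim is made about efficient computation.

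## Appendix A: Proof of Theorem 1 and Corollary 1

Fix $\theta\ne\theta'$ and $A,B\in\mathcal F$. Take sets $U\subseteq V\setminus B$ and $U'\subseteq V\setminus A$, and a set $Y$ with $v\in Y\subseteq U\cap U'$. Assume that:

(H1) every link into $Y$ starts in $Y\cup A\cup B$;

(H2) $\partial_AU'=\varnothing$, no link of $\partial_BU$ ends in $Y$, and $\Lambda=\lambda(\partial_BU)<\infty$.

Build an auxiliary network in which every node runs the protocol. Its nodes are

- one copy of each sensor in $Y$;
- a *first copy* of each sensor in $U'\setminus Y$, observing under $\theta$;
- a *second copy* of each sensor in $U\setminus Y$, observing under $\theta'$.

The first side consists of $Y$ and the first copies. The second side consists of $Y$ and the second copies. Within each side, messages travel as in $G$. A copy outside $Y$ hears nothing from outside its side.

Keys and link states that involve a sensor of $Y$ are common to both sides. All others are drawn independently for each side. The one exception is that, on the second side, the links of $\partial_BU$ are always down. These links have no endpoint in $Y$.

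The inputs of $Y$ are well defined. By (H1) and (H2), an in-neighbor of $Y$ outside $Y$ falls into one of three cases:

- it lies in $B\setminus A$ and has only a first copy;
- it lies in $A\setminus B$ and has only a second copy;
- it lies in $A\cap B$ and has no copy, in which case it is silent.

Let $Q$ and $Q'$ be the laws of this network when $Y$ observes under $\theta$ and under $\theta'$, respectively. Let $W$ record the messages from first copies to $Y$ during steps $1,\dots,n$.

**Lemma 1** Let $F$ be an event determined by the view of $v$ in the first $n$ steps.

(a) There is a strong attack $g$ on $A$ under which, given $\theta$, the sensors of $U'$ behave as the first side does under $Q$. The attack is weak if every $K$-neighbor of $Y$ in $U\setminus Y$ lies in $A$.

(b) There is a strong attack $g'$ on $B$ with $Q'(F)\le e^{n\Lambda}\,\mathbb P_{\theta'}^{g',B}(F)$. The attack is weak if every $K$-neighbor of $Y$ in $U'\setminus Y$ lies in $B$.

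(c) For each record $w$, there is a weak attack $g_w$ on $B$ with
$$Q'(F,\ W=w)\le e^{n\Lambda}\,\mathbb P_{\theta'}^{g_w,B}(F).$$

*Proof.* (a) The attacker simulates the second copies. It sends to $Y$ what the second copies of $A\setminus B$ send to $Y$, and it is otherwise silent. Since $\partial_AU'=\varnothing$, the real sensors of $U'$ receive exactly the inputs of the first side.

The simulation needs only fresh randomness and the keys, link states and messages between $Y$ and $U\setminus Y$. A strong attacker has these. Under the stated condition they all involve a faulty sensor, so a weak attacker has them too.

(b) The attacker on $B$ simulates the first copies in the same way. Let $O$ be the event that all links of $\partial_BU$ are down during steps $1,\dots,n$. It has probability $e^{-n\Lambda}$ and is independent of the remaining randomness. Given $O$, the sensors of $U$ behave as the second side does under $Q'$ up to step $n$. Thus $Q'(F)=\mathbb P_{\theta'}^{g',B}(F\mid O)$.

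(c) Let $g_w$ send the fixed record $w$ to $Y$, as far as the link states allow, and nothing else. Given $O$, couple the observations, coins, keys and link states of $U$ with those of the second side. On $\{W=w\}$, induction on time shows that the two executions agree through step $n$. Thus $Q'(F,W=w)\le\mathbb P_{\theta'}^{g_w,B}(F\mid O)$. ∎

*Proof of Theorem 1.* Put $\rho=D_Y(\theta,\theta')+\Lambda$. Fix $t>0$ with $t\rho<1$, and set
$$n=\lfloor tL\rfloor,\qquad \xi=(1-t\rho)/2,\qquad F=\{T\le n,\ f_T=\theta\}.$$

Let $S$ be the log-likelihood ratio of $\theta$ to $\theta'$ for the first $n$ observations of $Y$. By the law of large numbers, $Q(S>nD_Y+\xi L)\to0$. The laws $Q$ and $Q'$ differ only in the observations of $Y$. Hence every event $H$ determined by the first $n$ steps of the auxiliary network satisfies
$$Q(H)\le e^{nD_Y+\xi L}\,Q'(H)+o(1).\tag{3}$$

Suppose first that the error constraint applies to the attack $g'$ of Lemma 1(b). Then $Q'(F)\le\alpha e^{n\Lambda}$, and (3) gives $Q(F)\le e^{-\xi L}+o(1)\to0$.

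Suppose instead that the family is frugal and that the attack $g$ of Lemma 1(a) is weak. Under $g$, the record $W$ consists of messages of honest sensors. By Markov's inequality, there is an integer $b=o(L)$ such that $W$ has at most $b$ bits with $Q$-probability $1-o(1)$. The number of such records, including their timing, is at most
$$2^b\binom{|E|n+b}{b}=e^{o(L)}.\tag{4}$$
Sum Lemma 1(c) over these records. Then apply (3) to the event that $F$ occurs and $W$ has at most $b$ bits. This gives $Q(F)\le e^{-\xi L+o(L)}+o(1)\to0$.

In either case, provided the error constraint applies to $g$,
$$\mathbb P_\theta^{g,A}(T\le n)\le Q(F)+\alpha\to0.$$
Since $t$ was arbitrary subject to $t\rho<1$, it follows that $\liminf\mathbb E_\theta^{g,A}[T]/L\ge1/\rho$.

It remains to choose the sets.

For (i), take $Y=Y_2(A,B)$. Let $U$ and $U'$ be the sets of sensors with a directed path to $Y$ that avoids $B$ and $A$, respectively. Both boundaries are empty. Because $Y_2$ is closed under its defining rule, (H1) holds and both $g$ and $g'$ are weak.

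For (ii), take a minimizer $(\theta',B,U)$ of (1), with $Y=Y_A(U)$ and $U'=V\setminus A$. Feasibility gives (H1) and (H2). Since $Y$ is a component of $K[U\setminus A]$, the attack $g$ is weak. Use the first case above for safe families and the second for frugal ones.

For (iii), take $Y=Y_0(A,B)$, $U=V\setminus B$ and $U'=V\setminus A$, and use strong attacks. ∎

*Proof of Corollary 1.* Use the sets chosen for (iii). Both boundaries are empty, so the construction is symmetric in its two sides. By (4), with $n$ in place of $L$, there are $e^{o(n)}$ possible records. Lemma 1(c) and its mirror image give
$$Q(f_n\ne\theta)+Q'(f_n\ne\theta')\le e^{o(n)}e_n.$$
The left side is the sum of the two errors of a randomized test based on $n$ observations of $Y_0$. Chernoff's theorem [12] states that the exponent of such a sum is at most the Chernoff information. ∎

## Appendix B: Proof of Theorem 2

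*Safety.* Suppose the truth is $(\theta',B)$ and the attack is arbitrary. Consider round $j$ of a candidate $(\theta,A)$ with $\theta\ne\theta'$. Define sets backward in time by $U_J=\{v\}$ and
$$U_{s-1}=U_s\cup\{x\notin B:\text{ some link from }x\text{ into }U_s\text{ is up at some step of slot }s\}.$$

By backward induction, each $x\in U_s\setminus\{v\}$ has a route inside $U_s$ along which a word held at the end of slot $s$ reaches $v$ by the end of the round. All sensors on this route are honest. Each accepts the label only from its predecessor, so the attacker can neither alter nor displace the word.

Call slot $s$ *stable* if $U_{s-1}=U_s$. At least $J-m$ slots are stable. Fix one, and write $U=U_s$ and $Y=Y_A(U)$. Every link of $\partial_BU$ is down throughout this slot.

The key claim is that, if the round accepts, no member of $Y$ objects in this slot. Suppose otherwise, and take an objector $u\in Y$ nearest to $v$ in $K[U\setminus A]$. If $u=v$, the round does not accept. If $u\ne v$, take a shortest chain from $v$ to $u$ in that graph.

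No sensor before $u$ on this chain objects. By (O2), every pad of the chain was therefore delivered. All its sensors lie in $U$, so they are honest, they issue their words, and the words reach $v$. The chain gives a valid objection, and the round does not accept. This proves the claim.

Acceptance therefore implies three things for each stable slot:

- all links of $\partial_BU$ are down throughout the slot;
- none of these links ends in $Y$, by (O2), so $U$ is feasible;
- the log-likelihood ratio of $\theta$ to $\theta'$ for $Y$ in the slot is at least $(1-\delta)\sigma_jD_Y(\theta,\theta')$, by (O1).

The likelihood ratio has mean one under $\theta'$, and it is independent of the link states. For a fixed feasible $U$, Markov's inequality bounds the probability of the first and third events together by
$$\exp\{-\sigma_j\lambda(\partial_BU)-(1-\delta)\sigma_jD_Y(\theta,\theta')\}\le e^{-(1-\delta)\sigma_jr}.$$

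For a fixed sequence $(U_s)$, these events concern different slots and are independent. There are at most $(J+2)^m$ nested sequences. Hence the round accepts with probability at most
$$(J+2)^m\,e^{-(1-\delta)\sigma_jr(J-m)}\le(J+2)^m\,e^{-2^jh}.$$
Since $\sum_{j\ge0}e^{-2^jh}\le2e^{-h}$, summing over rounds and candidates bounds the error by $\alpha$.

*Delay.* Suppose the truth is a candidate $(\theta,A)$ and the attack is weak. Consider one round of that candidate, conditionally on the past.

The probability that some honest sensor objects in the round is $o(1)$, uniformly in $j$. This follows from the law of large numbers and from $p_e>0$. When $D_i(\theta,\theta')=0$, the log-likelihood ratio is zero and causes no objection.

Condition on observations and link states for which no honest sensor objects. Fix a chain and a slot. All sensors of the chain are honest, so the attacker sees none of its pads. The only words issued are the differences $k_i-k_{i+1}$, which are jointly independent of $k_1$. The words that $v$ receives for this chain and slot are therefore independent of $k_1$.

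Each choice of words then sums to $k_1$ with probability $1/q$. Let $N_1$ bound the total number of choices over all chains and slots of a round. It depends only on $G$, $K$ and $J$. The round fails to accept with conditional probability at most $\eta=N_1/q+o(1)$.

For $\eta<1/2$, it follows that
$$\mathcal D(\theta,A)\le\sum_{j\ge0}\eta^j\,2^jJ\sigma=\frac{J\sigma}{1-2\eta},\qquad J\sigma\le\frac h{(1-\delta)^2r}+J.$$
Since $h=L+O(1)$, taking $\delta$ small and then $q$ large proves (ii).

*Communication.* Each round has a bounded number of labels and pads, and each word crosses each link of its route at most once. The round index need not be sent, because the time determines it. Round $j$ lasts at least $2^jL/r$ steps, so $O(1+\log(1+k/L))$ rounds begin by step $k$. This proves (iii). ∎

## Appendix C: Proof of Theorem 3

*The criterion.* Under (C1), $R_B=V\setminus B$. Under (C2) as well, $Y_1(A,B)=V\setminus(A\cup B)$. Then (2) gives the stated rate.

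If (C1) fails for a sensor $u$, Menger's theorem gives at most $c$ sensors that meet every directed path from $u$ to $v$. Extend them to a set $B$ of size $c$, and choose a disjoint set $A$ of size $c$, both excluding $u$ and $v$. This is possible because $m\ge2c+2$.

If (C2) fails for $u$, extend a separator in $K$ to $2c$ sensors other than $u$ and $v$, and split it into sets $A$ and $B$ of size $c$.

In both cases $u\notin Y_1(A,B)$, so $r_1(\theta,A)<(m-2c)D_\theta$.

*The protocol.* Use candidates $(\theta,a)$ with $0\le a\le c$. Put
$$h=L+\log\big(2^{m+1}|\Theta|(c+1)\big),\qquad n=\Big\lceil\frac h{(1-\delta)(m-c-a)D_\theta}\Big\rceil.$$

Round $0$ has one slot of $n$ steps, with objections defined by (O1). For each $u\ne v$, use $2c+1$ internally disjoint paths in $K$ from $v$ to $u$ as chains, with independent pads. Send each word along $c+1$ internally disjoint routes. Delivery takes at most $m$ further steps. The schedule is fixed, so no labels are needed.

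Call $u$ *cleared* if at most $c$ of its chains give a valid objection. Call $v$ cleared if it does not object. Accept $\theta$ if at least $m-a$ sensors are cleared.

In round $j\ge1$ nothing is sent. Sensor $v$ accepts if it does not object on a fresh slot of $2^jmn$ steps.

*Safety.* Let the truth be $(\theta',B)$. An honest objector has at least $c+1$ chains that avoid $B$. Every word of those chains has a route that avoids $B$. The objector is therefore not cleared, whatever the attacker knows.

Acceptance in round $0$ thus requires at least $m-a-c$ honest sensors that do not object. By Markov's inequality and a union bound, this has probability at most $2^me^{-h}$. Round $j\ge1$ accepts with probability at most $e^{-2^jh}$. The total error over all candidates is at most $\alpha$.

*Delay.* Let the truth be $(\theta,A)$ with $|A|=a$. With probability $1-o(1)$, no honest sensor objects. As in Appendix B, a chain that avoids $A$ then gives a valid objection with probability at most $(c+1)^m/q$. If no such chain does, all $m-a$ honest sensors are cleared.

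Each round therefore fails with conditional probability at most
$$\eta=m(2c+1)(c+1)^m/q+o(1),$$
and
$$\mathcal D(\theta,A)\le n+m+mn\sum_{j\ge1}(2\eta)^j.$$
The claimed delay follows for small $\delta$ and a prime $q$ with $\log q=O(m\log m+\log(1/\varepsilon))$.

*Communication.* The chains of one sensor have at most $2m$ edges in total. The routes of one word have at most $2m$ links in total. Each of the $|\Theta|(c+1)$ candidates therefore uses $O(m^3)$ field elements. ∎

## Appendix D: Proof of Theorem 4

Fix $A,B\in\mathcal F$. List $Y_2(A,B)$ as $y_0=v,y_1,\dots$ in the order of its construction.

**Lemma 2** With reliable links, each $y_i$ can transmit an element $x\in\mathbb F_q$ to $v$ as follows. The output at $v$ is a field element or one of two labels, $\mathsf A$ and $\mathsf B$. Against a weak attacker, except with probability $N_2/q$:

- if the fault set is $A$, the output is $x$ or $\mathsf A$;
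- if the fault set is $B$, the output is $x$ or $\mathsf B$.

The constant $N_2$, the number of steps and the number of field elements sent depend only on $m$.

*Proof.* Define a procedure $\mathrm{Send}(y_i,x)$ recursively for vectors $x\in\mathbb F_q^d$. For $i=0$ it outputs $x$.

For $i>0$, sensor $y_i$ has a $K$-neighbor $y_j$ with $j<i$. It also has a directed path to some $y_l$ with $l<i$ that avoids a designated one of $A$ and $B$. Proceed as follows.

1. Sensors $y_i$ and $y_j$ obtain a fresh uniform key $(a,b)\in\mathbb F_q^2$, from their pre-shared key or over a link between them.
2. Sensor $y_i$ sends $\big(x,\ b+\sum_{s=1}^dx_sa^s\big)$ along the path. Let $z$ be what $y_l$ receives on schedule, with missing or malformed words replaced by zeros.
3. Run $\mathrm{Send}(y_l,z)$, and then $\mathrm{Send}(y_j,(a,b))$.
4. If either call outputs a label, output the first such label. Otherwise, test the delivered $z$ against the delivered key. If its tag is correct, output its first $d$ coordinates. If not, output the label of the set that was not designated.

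Suppose the fault set is $A$ or $B$. Then all members of $Y_2$ are honest.

The key is disclosed only after $z$ is fixed. Until then, $a$ is uniform given the attacker's view, because $b$ masks the tag. A word with a different message and a correct tag requires $a$ to be a root of a nonzero polynomial of degree at most $d$. This has probability at most $d/q$.

Exclude this event in every call. By induction, the two inner calls return the truth or the label of the true fault set. If both return the truth, a correct tag certifies $x$. An incorrect tag means that the path contains a faulty sensor. The true fault set is then the one that was not designated, so the label is right.

Starting from $d=1$, there are at most $2^m$ calls, and each has $d\le m+2$. Take $N_2=(m+2)2^m$. ∎

*Proof of Theorem 4.* Put $h=L+\log(4|\Theta||\mathcal F|)$. For each $(\theta,A)$ with $r=r_2(\theta,A)>0$, set $n=\lceil h/((1-\delta)r)\rceil$.

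Round $j$ of this candidate has one slot of $2^jn$ steps, with objections defined by (O1). After the slot, for each $B\in\mathcal F$, every member of $Y_2(A,B)$ reports whether it objects, using Lemma 2. The decider accepts $\theta$ if every output is "no objection" or $\mathsf A$.

Choose the field size $q_j$ so that the lemma fails somewhere in the round with probability at most $2^{-j}e^{-h}$. By Bertrand's postulate, this is possible with $\log q_j=O(L+j)$.

Under $(\theta',B)$ with $\theta'\ne\theta$, acceptance requires either a failure of the lemma or that no member of $Y_2(A,B)$ objects. By Markov's inequality, the latter has probability at most $e^{-2^jh}$. Summing over rounds and candidates bounds the error by $4|\Theta||\mathcal F|e^{-h}=\alpha$.

Under $(\theta,A)$, a round accepts unless an honest sensor objects or the lemma fails. This has conditional probability $o(1)$, uniformly in $j$. Summing the round lengths as in Appendix B gives $\mathcal D(\theta,A)\le(1+o(1))n$.

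Let $\delta\to0$ sufficiently slowly. Theorem 1(i) supplies the matching lower bound, including the case $r_2=0$. Only boundedly many rounds begin by step $tL$, and each sends $O(L)$ bits. ∎
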